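\documentclass[11pt]{article}
\usepackage{hyperref}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\set}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\phi}{\varphi}
\newcommand{\step}[1]{\par\medskip\noindent\underline{\textbf{#1}}\par\nopagebreak\smallskip}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\begin{document}
\title{Subspace Clustering with Worst-Case Points}
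\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact clustering of $N$ points on a union of $d$-dimensional subspaces of $\R^p$, when the subspaces are far too many to be linearly independent. Known polynomial-time guarantees in this regime assume that the points are random or well spread. We show that an assumption on the subspaces suffices. Draw the subspaces at random, with $p \ge d\,\mathrm{polylog}\,N$. Let an adversary see them, tilt each by an angle of up to $1/\mathrm{polylog}\,N$, and then choose all the points. We give a deterministic polynomial-time algorithm which, with high probability over the draw, exactly clusters \emph{every} such data set that has at least $(1+\gamma)d$ points in general position on each subspace, for any fixed $\gamma>0$. No inradius or condition number appears. The ambient dimension is optimal up to logarithmic factors, and the number of points is optimal up to the factor $1+\gamma$. The guarantee covers data sets in which the nearest neighbor of every point is wrong, and data sets in which the sparsest representation of every point is wrong. It rests on a property of the subspaces that plays the role of restricted isometry in sparse recovery.
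\end{abstract}

\section{Introduction}

In subspace clustering we receive unlabeled points from a union of $L$ low-dimensional linear subspaces, and we must find the subspaces and the label of each point. If the subspaces are independent, linear algebra solves the problem, and it hardly matters where the points lie on them. But at most $p/d$ subspaces of dimension $d$ can be independent in $\R^p$, and most of the theory concerns what happens beyond this limit.

Park, Caramanis and Sanghavi \cite{park} showed that a greedy method goes far beyond it. Their Nearest Subspace Neighbor (NSN) algorithm repeatedly adds the point closest to the span of the neighbors found so far. Followed by their Greedy Subspace Recovery (GSR), it exactly clusters many random subspaces from a number of points per subspace that is essentially linear in $d$. Their analysis assumes that the points are independent and uniform on the unit sphere of each subspace. This is a serious restriction: they omit NSN+GSR from their experiments on real data because those points are poorly distributed. It leaves open whether efficient clustering is possible because of the geometry of the subspaces or because of the randomness of the points.

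Sparse recovery, which inspired NSN, has a clear answer to the corresponding question. One random matrix with a nearly linear number of rows allows efficient recovery of \emph{all} sparse vectors, including those chosen after seeing the matrix \cite{candestao}. We prove a theorem of this kind for subspace clustering.

{\bf Our contributions:} We give a {\bf deterministic polynomial-time algorithm} with two parts. \emph{(a)} Regress and Split (RS) finds sets of vectors that lie on a common subspace. \emph{(b)} Whiten and Merge (WM) replaces each group of points by an orthonormal basis of its span, and calls RS to merge groups. Our main result is a {\bf uniform guarantee of exact clustering}: if the subspaces are close to random ones and $p\ge d\,\mathrm{polylog}\,N$, the algorithm succeeds on every data set with $(1+\gamma)d$ or more points in general position on each subspace. Without general position it still never merges points from different subspaces, and it finds a union of subspaces of nearly the true total dimension. To our knowledge, this is the first polynomial-time guarantee that holds for all such data sets when $p$ is nearly linear in $d$ and $L$ is an arbitrary polynomial in $d$.

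\begin{table}[t]
\centering
\begin{scriptsize}
\begin{tabular}{c||c|c|c}
\hline
Algorithm & Points & Condition for random subspaces & Time\\
\hline
LRR \cite{lrr}, Hardt--Moitra \cite{hm} & General position & $d/p<1/L$ & Polynomial\\
SSC \cite{ssc,sc} (neighborhoods) & iid uniform & $d/p=O(\log(n/d)/\log N)$ & Polynomial\\
TSC \cite{tsc} & iid uniform & $d/p=O(1/\log N)$ & Polynomial\\
NSN+GSR \cite{park} & iid uniform & $d/p=O(\log n/\log(dN))$ & Polynomial\\
RANSAC \cite{ransac}, $\ell_0$-SSC \cite{l0} & Independent, continuous & $d<p$ & Exponential in $d$\\
\hline
RS+WM & General position, adversarial & $d/p=O(1/\log^{14}N)$ & Polynomial\\
\hline
\end{tabular}
\end{scriptsize}
\caption{Guarantees for $L$ subspaces of dimension $d$ in $\R^p$ with $n$ points on each, $N=nL$. In the last row $n\ge(1+\gamma)d$, and the points may be chosen after seeing all the subspaces.}
\label{tab}
\end{table}

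\subsection{Related work}

Table \ref{tab} lists the closest guarantees. Sparse Subspace Clustering (SSC) \cite{ssc} also has a deterministic analysis, due to Soltanolkotabi and Cand\`es \cite{sc}. It requires the inradius of each cluster to exceed an incoherence parameter. Wang, Wang and Singh \cite{wws} proved that correct SSC neighborhoods give exact clustering under general position, by taking spans of connected components. Our last step is the same as theirs. General position, however, gives no lower bound on the inradius.

Other methods avoid the inradius at a different cost. The algorithm of Hardt and Moitra \cite{hm} finds a subspace holding more than a $d/p$ fraction of the points, and they give evidence that smaller fractions are hard in the worst case. Methods that lift the data to tensors of order $k$ \cite{bcpv,chandra} handle more subspaces, but they use about $d^k$ randomly perturbed points per subspace. RANSAC \cite{ransac} and $\ell_0$-SSC \cite{l0} search for short linear dependencies, in time exponential in $d$. In sparse regression with ill-conditioned designs, Kelner, Koehler, Meka and Rohatgi \cite{kkmr} give evidence that efficiently detecting a single near-dependency among $d$ variables needs about $d^2$ samples. This suggests that we cannot replace $(1+\gamma)d$ by $d+1$.

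We borrow several tools. Working with the span of the neighbors already found is the idea behind NSN. Elastic net regression was used for subspace clustering in \cite{ensc}, and recursive sparse cuts were analyzed in \cite{kvv}. Our probabilistic argument uses the equivalence of ridge penalties and added noise \cite{bishop}, and a Gaussian change of measure in the PAC-Bayesian style of \cite{oliveira}.

\subsection{Notation}

The data are nonzero points $y_1,\dots,y_N\in\R^p$, where $N\ge\max\{L,2\}$. Point $y_j$ lies on the subspace $\set D_{w_j}$. The subspace $\set D_l$ has dimension $1\le d_l\le d$ and carries $N_l$ points. The data are in \emph{general position} if, for each $l$, any $d_l$ points with label $l$ are linearly independent. This says nothing about points with different labels. A set of labeled vectors is \emph{pure} if all its labels agree.

We write $[m]=\{1,\dots,m\}$ and $e_i$ for the standard basis vectors. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm. The principal submatrix of $M$ on an index set $\set A$ is $M_{\set A}$. We put
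\[
\Lambda=\log_2(8N),\qquad \set T=\{1,2,4,8,\dots\}\cap[1,4N],\qquad\text{so that } |\set T|\le\Lambda .
\]

A \emph{list} is a sequence of $m\le N$ unit vectors $u_1,\dots,u_m$ with labels $\ell_i$ such that $u_i\in\set D_{\ell_i}$. Its matrix is $U=[u_1,\dots,u_m]$ and its Gram matrix is $\Gamma=U^\top U$. We obtain $\Gamma^\circ$ from $\Gamma$ by zeroing the entries with $\ell_i\ne\ell_j$. Let $\set C_i$ be the space of vectors in $\R^m$ supported on $[i-1]$. The ridge cost of predicting $u_i$ from its predecessors is
\[
J_i^\tau(c)=\|u_i-Uc\|^2+\tau\|c\|^2,\qquad c\in\set C_i .
\]
Finally, $\beta_i^\tau$ is the minimizer of $J_i^\tau$ among vectors supported on $\{j<i:\ell_j=\ell_i\}$. It is the regression that we would run if we knew the labels.

\section{Algorithms}

The algorithms receive the points, the upper bound $d$, and a number $\gamma\in(0,1]$. They do not need $L$ or the dimensions $d_l$.

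\subsection{Regress and Split (RS)}

Consider a graph on a vertex set $\set A$ with nonnegative edge weights. The \emph{expansion} of a cut is its weight divided by the number of vertices on its smaller side. For $|\set A|\le N$, the deterministic polynomial-time algorithm of Leighton and Rao \cite{lr} finds a cut whose expansion is at most $\alpha\Lambda$ times the minimum, where $\alpha\ge1$ is an absolute constant. We set
\begin{equation}\label{eq:par}
\phi=\frac{10^{-5}\gamma}{\Lambda},\qquad
\eta=\frac{\gamma\phi}{3600\,\alpha\Lambda^2},\qquad
\kappa=\frac{\eta}{\sqrt{d\Lambda}} .
\end{equation}
To \emph{split $\set A$ recursively}, run the Leighton--Rao algorithm on $\set A$. If it returns a cut of expansion at most $\phi$, recurse on both sides. Otherwise, or if $|\set A|=1$, output $\set A$.

\begin{algorithm}
\caption{Regress and Split (RS)}
\begin{algorithmic}[1]
\Require Unit vectors $u_1,\dots,u_m$, without their labels
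\Ensure A partition of $[m]$
\State For all $\tau\in\set T$ and $i\in[m]$, find $\hat c_i^\tau\in\set C_i$ that minimizes $J_i^\tau(c)+\kappa\|c\|_1$ to within $\eta$.
\State Give each pair $j<i$ the weight $W_{ij}=\sum_{\tau\in\set T}\tau\,(\hat c_i^\tau)_j^2$.
\State Split $[m]$ recursively with the weights $W$. Call the resulting sets \emph{pieces}.
\State Divide each piece of size more than $6d$ arbitrarily into sets of size between $3d$ and $6d$.
\State Split each resulting set, and each undivided piece, recursively. At every set $\set A$ reached, recompute the weights as the squared entries of $(I+\Gamma_{\set A})^{1/2}$. Return the final sets.
\end{algorithmic}
\end{algorithm}

Individual regressions in line 1 can be badly wrong. We will show that they are accurate on average, which is enough for lines 1--4 to produce a small set with substantial redundancy. Line 5 then removes all errors, because on a small set the matrix square root has a sparse cut whenever two labels are present. Many ridge parameters are used because the spectrum of a cluster can be spread over many scales.

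\subsection{Whiten and Merge (WM)}

Ridge regression sees only the large singular values of a cluster. To reach the small ones, we replace each pure group by an orthonormal basis of its span. The new vectors lie exactly on the same subspace, however ill-conditioned the group is.

\begin{algorithm}
\caption{Whiten and Merge (WM)}
\begin{algorithmic}[1]
\Require Data points
\Ensure A partition of the points into groups
\State Make each point a group.
\Repeat
\State Compute an orthonormal basis of the span of each group.
\State Run RS on all the basis vectors, in any order.
\State Merge two groups whenever an output set of RS contains basis vectors of both.
\Until{no merge occurs}
\end{algorithmic}
\end{algorithm}

The complete algorithm, RS+WM, runs WM and picks a group whose points are linearly dependent. It outputs the span of that group, removes all data points on the span as one cluster, and repeats on the remaining points. The parameters \eqref{eq:par} stay fixed throughout.

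\section{Theoretical results}

\subsection{Statistical model}

We call a subspace $\set D$ \emph{$\rho$-close} to a subspace $\set E$ if every unit vector in $\set D$ is within distance $\rho$ of $\set E$. Our \emph{adversarial model} has three stages.
\begin{itemize}
\item Subspaces $\set E_1,\dots,\set E_L$ of dimension $d$ in $\R^p$ are drawn independently and uniformly.
\item An adversary sees them and chooses subspaces $\set D_l$, with $\set D_l$ $\rho$-close to $\set E_l$.
\item The adversary chooses $N$ nonzero points on $\set D_1,\dots,\set D_L$.
\end{itemize}
The fully random model of \cite{sc,park} is the special case of $\set D_l=\set E_l$ and iid uniform points.

\subsection{Main theorems}

\begin{theorem}\label{thm:main}
There are absolute constants $C_1,C_2>0$ such that the following holds. Let $\gamma\in(0,1]$ and
\begin{equation}\label{eq:main}
\frac pd\ \ge\ \frac{C_1\log^{14}N}{\gamma^{8}},\qquad \rho\ \le\ \frac{C_2\,\gamma}{\log^{3/2}N}.
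\end{equation}
With probability at least $1-N^{-d}$ over $\set E_1,\dots,\set E_L$, both statements below hold for all choices of the adversary simultaneously.
\begin{enumerate}
\item[a.] Every group returned by WM is pure, and the dimensions of the spans of the groups sum to less than $(1+\gamma)\sum_l d_l$.
\item[b.] If the data are in general position and $N_l\ge(1+\gamma)d_l$ for every $l$, then RS+WM recovers every subspace $\set D_l$ and clusters the points exactly.
\end{enumerate}
The algorithms are deterministic and use $\mathrm{poly}(N,p)$ operations.
\end{theorem}

The cluster sizes may be arbitrarily unbalanced, and the number of subspaces may be exponential in a power of $p/d$. For subspaces of dimension $d$, no guarantee of this kind is possible when $p<2d$, since the adversary can put a point in an intersection. At least $d+1$ points per subspace are also needed to single it out, since any $d$ points lie on some $d$-dimensional subspace. Part a needs no assumption on the points at all.

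The theorem concerns noiseless data, and we have not optimized the exponent $14$. For uniform points, the results of \cite{park} allow a larger ratio $d/p$ and a faster algorithm. What we gain is that the points, and all the fine structure of the subspaces, are arbitrary.

Theorem \ref{thm:main} follows from a deterministic statement and a probabilistic one. They are linked by the following property. It says that vectors on the other subspaces cannot, on average, improve a prediction.

\begin{definition}
Let $\eta\in(0,1)$ and $\kappa=\eta/\sqrt{d\Lambda}$. Subspaces $\set D_1,\dots,\set D_L$ of dimension at most $d$ have the \emph{cross-prediction property} $\mathrm{CP}(\eta)$ if, for every list of length $m\le N$, every $\tau\in\set T$, and all $c_i\in\set C_i$,
\begin{equation}\label{eq:cp}
\sum_{i=1}^m J_i^\tau(\beta_i^\tau)\ \le\ \sum_{i=1}^m\Big(J_i^\tau(c_i)+\kappa\|c_i\|_1\Big)+\eta m .
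\end{equation}
\end{definition}

\begin{theorem}\label{thm:det}
If $\set D_1,\dots,\set D_L$ have $\mathrm{CP}(\eta)$ with $\eta$ as in \eqref{eq:par}, then statements a and b of Theorem \ref{thm:main} hold for every set of $N$ nonzero points on these subspaces.
\end{theorem}

\begin{theorem}\label{thm:rand}
There is an absolute constant $C$ such that the following holds. Let $\eta\in(0,1)$ and $p\ge Cd\Lambda^2/\eta^4$. With probability at least $1-N^{-d}$, every family $\set D_1,\dots,\set D_L$ in which each $\set D_l$ is $(\sqrt\eta/30)$-close to $\set E_l$ has $\mathrm{CP}(\eta)$.
\end{theorem}

The value of $\eta$ in \eqref{eq:par} is a constant times $\gamma^2/\Lambda^3$, so these two theorems give the conditions \eqref{eq:main}.

\section{Examples}

The following examples are not used in the proofs. The first two are covered by Theorem \ref{thm:main} when $p/d$ is a large power of $\log N$ and $d$ is large. They take $\set D_l=\set E_l$ and $2d$ points per subspace, and show that the usual ways of choosing neighbors fail in this model.

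\paragraph{Every nearest neighbor can be wrong.}
Suppose $L$ is even and $d\log N\ll p\ll d^2/\log N$. Pair up the subspaces, and let $P,P'$ be the projections onto the two members of a pair. Put iid uniform points $x_i$ on the first, and the points $x_i'=P'x_i/\|P'x_i\|$ on the second. By standard concentration bounds, with high probability $\|P'x_i\|^2\ge d/(2p)$, $\|PP'P\|=O(d/p)$, and $|x_i^\top Mx_j|=O(\|M\|\sqrt{\log N/d})$ for $i\ne j$ and $M\in\{P,PP'P\}$. So all inner products within a cluster are $O(\sqrt{\log N/d})$, while $\langle x_i,x_i'\rangle\ge\sqrt{d/(2p)}$ is much larger. NSN, thresholding and matching pursuit all pick a wrong first neighbor for every point.

\paragraph{Every sparsest representation can be wrong.}
Suppose $s=\lceil p/d\rceil+1\le d$ divides $L$, and arrange the subspaces in families of $s$. Any $s-1$ of them span $\R^p$ almost surely. Hence the space of tuples $(z_1,\dots,z_s)$ with sum zero, one vector from each subspace of a family, projects onto each of those subspaces. Take $2d$ generic tuples for each family. The resulting data are in general position. Every point is a combination of $s-1<d$ points with other labels, whereas $d$ points with its own label are needed. Thus even exact $\ell_0$ minimization selects wrong neighbors.

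\paragraph{Pairwise angles cannot replace $\mathrm{CP}(\eta)$.}
Take $2d$ unit vectors $x_i$ in general position in $\R^d$, with inner products $O(\sqrt{\log d/d})$. The points $x_i\otimes x_j$ are in general position on the subspaces $x_i\otimes\R^d$, and also on the subspaces $\R^d\otimes x_j$. In both families all cosines of principal angles are $O(\sqrt{\log d/d})$, yet the two clusterings differ.

\appendix

\section{Discussion on implementation issues}

We count arithmetic operations on real numbers, and treat the square root of a positive definite matrix as a basic operation of linear algebra. WM calls RS at most $N$ times, and RS+WM calls WM $L$ times. Each call of RS runs the Leighton--Rao algorithm $O(N)$ times and solves at most $\Lambda N$ elastic net problems. The quadratic part of each such problem has condition number at most $N+1$, so proximal gradient descent reaches accuracy $\eta$ in polynomially many steps. The total is $\mathrm{poly}(N,p)$, regardless of the conditioning of the data.

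\section{Proofs}

\subsection{Proof outline}

Theorem \ref{thm:det} reduces to two claims about RS: it never errs, and it makes progress while redundancy remains.

\begin{proposition}\label{prop:rs}
Assume $\mathrm{CP}(\eta)$ with the parameters \eqref{eq:par}, and run RS on a list of length $1\le m\le N$.
\begin{enumerate}
\item[a.] Every output set is pure. Moreover, distinct subspaces $\set D_k,\set D_l$ intersect only in zero.
\item[b.] If $m\ge(1+\gamma)\rank\Gamma^\circ$, then the vectors of some output set are not orthonormal.
\end{enumerate}
\end{proposition}

\step{Step 1: Proposition \ref{prop:rs} implies Theorem \ref{thm:det}}

If all groups of WM are pure, their basis vectors form a list of length $m\le N$. By Proposition \ref{prop:rs}a, the groups remain pure after merging. In the last round no merge occurs, so every output set of RS lies in the basis of a single group and is orthonormal. Proposition \ref{prop:rs}b then gives
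\[
m<(1+\gamma)\rank\Gamma^\circ\le(1+\gamma)\sum_l d_l,
\]
where the sum is over the labels present. This proves statement a.

Under the assumptions of statement b, the number of points exceeds this final $m$. Hence some group is linearly dependent. It is pure, say with label $l$, so by general position it has more than $d_l$ points and spans $\set D_l$. The data points on $\set D_l$ are exactly those with label $l$. After their removal, the same argument applies to the remaining clusters. This proves statement b.

\medskip
It remains to prove Proposition \ref{prop:rs} and Theorem \ref{thm:rand}. For the proposition we follow a potential, the deficiency, which is positive only on sets that are not orthonormal and which sparse cuts barely reduce. For the theorem we add Gaussian noise to the vectors. The noise turns the ridge residuals into independent innovations, and it also hides the perturbation of the adversary.

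\subsection{Preliminary lemmas}

For a partition $\set P$ of $[m]$ and an $m\times m$ matrix $M$, let $\off_{\set P}(M)$ be the sum of $M_{ij}^2$ over the ordered pairs $(i,j)$ that lie in different parts.

Let $\Sigma$ be an $m\times m$ positive semidefinite matrix with $m\le N$, and let $\tau\ge1$. Let $b_i$ minimize $(e_i-c)^\top(I+\Sigma/\tau)(e_i-c)$ over $c\in\set C_i$, and let $\delta_i$ be the minimum value. Write $B=B^\tau(\Sigma)=[b_1,\dots,b_m]$, a strictly upper triangular matrix. The normal equations say that $(I+\Sigma/\tau)(e_i-b_i)$ vanishes on $[i-1]$. Therefore
\begin{equation}\label{eq:chol}
(I-B)^\top(I+\Sigma/\tau)(I-B)=\mathrm{diag}(\delta_i),\qquad 1+\|b_i\|^2\le\delta_i\le1+\Sigma_{ii}/\tau .
\end{equation}
If $\Sigma$ is block diagonal with respect to a partition, so is $B$. For a list, the $i$th column of $B^\tau(\Gamma)$ minimizes $J_i^\tau$ over $\set C_i$, and the $i$th column of $B^\tau(\Gamma^\circ)$ is $\beta_i^\tau$.

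\begin{lemma}\label{lem:l1}
If $\Sigma$ is block diagonal with blocks of rank at most $d$, and $\Sigma_{ii}\le4$ for all $i$, then $\sum_i\|b_i\|_1\le m\sqrt{2d\Lambda}$.
\end{lemma}

When $\Sigma$ has unit diagonal, we define a square root and the \emph{deficiency} by
\[
S(\Sigma)=(I+\Sigma)^{1/2},\qquad \df(\Sigma)=\sqrt2\,m-\tr S(\Sigma).
\]

\begin{lemma}\label{lem:def}
Let $\Sigma$ have unit diagonal, and let $\set P$ be a partition of $[m]$.
\begin{enumerate}
\item[a.] We have $0\le\df(\Sigma)\le m/2$ and $\df(I)=0$. If $m\ge(1+t)\rank\Sigma$ with $t\in(0,1]$, then $\df(\Sigma)\ge tm/21$.
\item[b.] $\df(\Sigma)-\frac12\off_{\set P}(S(\Sigma))\le\sum_{\set A\in\set P}\df(\Sigma_{\set A})\le\df(\Sigma)$.
\end{enumerate}
\end{lemma}

The next lemma links the two kinds of weights used by RS.

\begin{lemma}\label{lem:cmp}
If $\Sigma$ has unit diagonal, then for every partition $\set P$,
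\[
\off_{\set P}(S(\Sigma))\le128\sum_{\tau\in\set T}\tau\,\off_{\set P}(B^\tau(\Sigma)).
\]
\end{lemma}

We also use four known inequalities.

\begin{fact}\label{fact}
\begin{enumerate}
\item[a.] \emph{\cite{ay}} For real matrices $X,Y$ of equal size, $\|(X^\top X)^{1/2}-(Y^\top Y)^{1/2}\|_F^2\le2\|X-Y\|_F^2$.
\item[b.] \emph{\cite{maurey}} For a standard Gaussian vector $g$ and a closed set $\set K$, $\E\exp(\dist(g,\set K)^2/4)\le1/\Pr\{g\in\set K\}$.
\item[c.] \emph{(Donsker--Varadhan)} For probability measures $\mu,\nu$ and measurable $f\ge0$, $\E_\nu f\le\ln\E_\mu e^f+\mathrm{KL}(\nu\|\mu)$.
\item[d.] \emph{\cite{ds}} If $p\ge16d$, a $p\times d$ matrix with iid $\set N(0,1/p)$ entries has all its singular values in $[1/2,2]$ with probability at least $1-2e^{-p/32}$.
\end{enumerate}
\end{fact}

\subsection{Proof of Proposition \ref{prop:rs}}

Call an index set \emph{dominated} if at least two thirds of its elements share a label. We use two elementary observations.
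\begin{itemize}
\item[(i)] A set $\set A$ that is not dominated has a cut that divides no label class and has at least $|\set A|/3$ elements on each side. To find it, add label classes in decreasing order of size until their total size first reaches $|\set A|/3$.
\item[(ii)] When a set of size $k$ is split recursively, the sizes of the smaller sides of all the cuts sum to at most $k\log_2k\le\Lambda k$. Indeed, each element is on the smaller side at most $\log_2 k$ times.
\end{itemize}

\step{Step 2: The subspaces are nearly orthogonal}

Let $u_1,u_2$ be unit vectors with different labels, and let $t=\langle u_1,u_2\rangle$. Apply \eqref{eq:cp} to this list with $\tau=1$ and $c_2=(t/2)e_1$. Since $\beta_2^1=0$ and $J_2^1(c_2)=1-t^2/2$, we obtain
\begin{equation}\label{eq:angle}
t^2\le\kappa+4\eta\le5\eta<1 .
\end{equation}
In particular, distinct subspaces intersect only in zero.

\step{Step 3: Every output set is pure}

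Let $\set A$ be a set reached in line 5 of RS, so that $|\set A|\le6d$, and suppose that it is not pure. Write $S=S(\Gamma_{\set A})$. We show that $\set A$ has a cut of expansion at most $576\eta\Lambda$. The Leighton--Rao algorithm then finds a cut of expansion at most $576\alpha\eta\Lambda^2\le\phi$, so $\set A$ is split further. In this step, $U$, $J_i^\tau$ and $\beta_i^\tau$ refer to the sublist indexed by $\set A$.

Suppose first that $\set A$ is dominated by label $l$. Let $\set B\ne\emptyset$ be the set of its elements with other labels, and let $\omega$ be the weight of the cut $(\set B,\set A\setminus\set B)$. Let $P$ be the projection onto $\set D_l$, and let $O=2P-I$, an orthogonal matrix. Let $\Theta$ be diagonal, with entries $-1$ on $\set B$ and $1$ elsewhere. The $i$th column of $OU-U\Theta$ is $2Pu_i$ for $i\in\set B$, and zero otherwise. By \eqref{eq:angle}, $\|Pu_i\|^2\le5\eta$ for $i\in\set B$. Apply Fact \ref{fact}a to
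\[
X=\begin{bmatrix}OU\\ I\end{bmatrix},\qquad Y=\begin{bmatrix}U\Theta\\ I\end{bmatrix},
\]
for which $(X^\top X)^{1/2}=S$ and $(Y^\top Y)^{1/2}=\Theta S\Theta$. This gives $8\omega=\|S-\Theta S\Theta\|_F^2\le40\eta|\set B|$. The cut has expansion at most $5\eta$.

Suppose next that $\set A$ is not dominated, and let $\set P$ be its partition by labels. Fix $\tau\in\set T$, and let $b_i$ be the columns of $B^\tau(\Gamma_{\set A})$. By \eqref{eq:chol}, $\|b_i\|\le1$, so $\kappa\|b_i\|_1\le\kappa\sqrt{6d}\le2\eta$. The vector $b_i$ minimizes the quadratic $J_i^\tau$, whose Hessian is at least $2\tau I$. Hence \eqref{eq:cp} with $c_i=b_i$ gives
\[
\tau\off_{\set P}(B^\tau(\Gamma_{\set A}))\le\sum_i\tau\|b_i-\beta_i^\tau\|^2\le\sum_i\big(J_i^\tau(\beta_i^\tau)-J_i^\tau(b_i)\big)\le3\eta|\set A| .
\]
By Lemma \ref{lem:cmp}, the edges between different labels have total weight $\frac12\off_{\set P}(S)\le192\eta\Lambda|\set A|$. The cut from (i) has expansion at most $576\eta\Lambda$. This proves part a.

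\step{Step 4: The regressions are accurate on average}

We return to the full list. Fix $\tau\in\set T$ and drop it from the superscripts. The midpoint $c_i=(\hat c_i+\beta_i)/2$ satisfies
\begin{align*}
J_i(c_i)+\kappa\|c_i\|_1
&\le\tfrac12\big(J_i(\hat c_i)+\kappa\|\hat c_i\|_1\big)+\tfrac12\big(J_i(\beta_i)+\kappa\|\beta_i\|_1\big)-\tfrac\tau4\|\hat c_i-\beta_i\|^2\\
&\le J_i(\beta_i)+\kappa\|\beta_i\|_1+\tfrac\eta2-\tfrac\tau4\|\hat c_i-\beta_i\|^2 .
\end{align*}
The first inequality is strong convexity, and the second is the near-optimality of $\hat c_i$. Insert this in \eqref{eq:cp}. Lemma \ref{lem:l1}, applied to $\Gamma^\circ$, gives $\kappa\sum_i\|\beta_i\|_1\le\sqrt2\,\eta m$. Hence $\frac\tau4\sum_i\|\hat c_i-\beta_i\|^2\le3\eta m$. Writing $\hat C^\tau=[\hat c_1^\tau,\dots,\hat c_m^\tau]$ and summing over $\tau$, we get
\begin{equation}\label{eq:est}
\sum_{\tau\in\set T}\tau\,\|\hat C^\tau-B^\tau(\Gamma^\circ)\|_F^2\le12\eta\Lambda m .
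\end{equation}
The matrix $B^\tau(\Gamma^\circ)$ vanishes between different labels. So the edges between different labels have total $W$-weight at most $12\eta\Lambda m$.

\step{Step 5: Some small set has large deficiency}

Assume now that $m\ge(1+\gamma)\rank\Gamma^\circ$, and let $\set P$ be the partition into pieces. The total $W$-weight cut by $\set P$ equals $\sum_\tau\tau\off_{\set P}(\hat C^\tau)$, and by (ii) it is at most $\phi\Lambda m$. Together with \eqref{eq:est}, this gives
\[
\sum_{\tau\in\set T}\tau\off_{\set P}(B^\tau(\Gamma^\circ))\le2\phi\Lambda m+24\eta\Lambda m\le3\phi\Lambda m .
\]
Lemmas \ref{lem:def} and \ref{lem:cmp}, applied to $\Gamma^\circ$, yield
\[
\sum_{\set A\in\set P}\df(\Gamma^\circ_{\set A})\ge\frac{\gamma m}{21}-192\,\phi\Lambda m\ge0.045\,\gamma m .
\]

A piece was not split further, so all its cuts have expansion greater than $\phi/(\alpha\Lambda)$. By (i), a piece $\set A$ that is not dominated therefore contains $W$-weight at least $\phi|\set A|/(3\alpha\Lambda)$ between different labels. By Step 4, the sizes of these pieces sum to at most $36\alpha\eta\Lambda^2m/\phi=\gamma m/100$. They contribute at most $\gamma m/200$ to the sum above. Consequently some dominated piece $\set A$ has $\df(\Gamma^\circ_{\set A})\ge0.04\,\gamma|\set A|$.

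We claim that some set $\set A'$ passed to line 5 satisfies
\begin{equation}\label{eq:good}
\df(\Gamma_{\set A'})\ge\gamma|\set A'|/32 .
\end{equation}
If $|\set A|\le6d$, take $\set A'=\set A$. Lemma \ref{lem:def}b for the partition by labels gives $\df(\Gamma_{\set A})\ge\df(\Gamma^\circ_{\set A})$, and \eqref{eq:good} follows. Otherwise, by averaging, line 4 produces a dominated subset $\set A'$ of $\set A$. It contains $k\ge\frac23|\set A'|\ge2d$ vectors on one subspace. Their Gram matrix has rank at most $k/2$, so its deficiency is at least $k/21$. By Lemma \ref{lem:def}, $\df(\Gamma_{\set A'})\ge k/21\ge|\set A'|/32$.

\step{Final Step: Some output set is not orthonormal}

By Lemma \ref{lem:def}b, each cut made in line 5 lowers the total deficiency by at most the weight of that cut. By (ii), the cuts made inside $\set A'$ have total weight at most $\phi\Lambda|\set A'|<\gamma|\set A'|/32$. In view of \eqref{eq:good}, some output set has positive deficiency. Its Gram matrix is not the identity, which proves part b. \qed

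\subsection{Proof of Theorem \ref{thm:rand}}

Write $\set E_l$ as the range of $G_l$, where $G_1,\dots,G_L$ are independent $p\times d$ matrices with iid $\set N(0,1/p)$ entries. Put $\rho=\sqrt\eta/30$, and let $\tau_0$ be the power of two in $[2/\eta,4/\eta)$. Fix a $\rho$-net $\set X$ of the ball of radius $2$ in $\R^d$, contained in that ball, with $|\set X|\le(5/\rho)^d$.

Steps 1--3 prove \eqref{eq:cp} for all powers of two $1\le\tau\le\tau_0$, with the last term $\eta m$ improved to $\eta m/2$. The final step treats larger $\tau$.

\step{Step 1: An exponential moment for fixed coordinates}

Fix such a $\tau$, a length $m\le N$, labels $\ell_1,\dots,\ell_m$, and $x_1,\dots,x_m\in\set X$. Let $V$ have columns $G_{\ell_i}x_i$. Define $\Sigma_{ij}=\langle x_i,x_j\rangle$ if $\ell_i=\ell_j$, and $\Sigma_{ij}=0$ otherwise. Let $b_i$ be the columns of $B^\tau(\Sigma)$, which are not random. Put $s=\sqrt{10\tau\Lambda/p}$ and $\theta=p/(20\tau)$. For any matrix $Z=[z_1,\dots,z_m]\in\R^{p\times m}$, define
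\[
r_i=z_i-Zb_i,\qquad
\set K_i=\{r:|\langle r,z_j\rangle|\le s\|z_j\|\text{ for all }j<i\},\qquad
F(Z)=\sum_{i=1}^m\dist(r_i,\set K_i)^2 .
\]

Let $\Xi$ be an independent $p\times m$ matrix with iid $\set N(0,1/p)$ entries, and take $Z=V+\sqrt\tau\,\Xi$. The rows of $Z$ are iid $\set N(0,(\Sigma+\tau I)/p)$. By the normal equations, $r_i$ is uncorrelated with $z_1,\dots,z_{i-1}$, and hence independent of them. Its law is $\set N(0,\sigma_i^2I/p)$, where $\sigma_i^2=\tau\delta_i\le\tau+4\le5\tau$. Conditionally on $z_1,\dots,z_{i-1}$, the set $\set K_i$ is fixed, and
\[
\Pr\{r_i\notin\set K_i\}\le2N\exp\Big(-\frac{ps^2}{10\tau}\Big)=2Ne^{-\Lambda}\le\frac12 .
\]
By Fact \ref{fact}b, the conditional expectation of $\exp(\theta\dist(r_i,\set K_i)^2)$ is at most $2$. The earlier terms of $F$ depend only on $z_1,\dots,z_{i-1}$. Conditioning successively, we obtain
\begin{equation}\label{eq:mgf}
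\E_G\,\E_\Xi\exp\big(\theta F(V+\sqrt\tau\,\Xi)\big)\le2^m .
\end{equation}

\step{Step 2: Union bound}

Let $h=d\ln(5/\rho)+\ln(4\tau_0N^{d+1})$. By \eqref{eq:mgf} and Markov's inequality, with probability at least $1-e^{-mh}$ over the $G_l$,
\begin{equation}\label{eq:event}
\ln\E_\Xi\exp\big(\theta F(V+\sqrt\tau\,\Xi)\big)\le m(h+1).
\end{equation}
We sum the failure probabilities over $\tau$, $m$, the labels and the net points. As $L\le N$, the total is at most
\[
\tau_0\sum_{m\ge1}\big(N|\set X|e^{-h}\big)^m\le\tau_0\sum_{m\ge1}(4\tau_0N^d)^{-m}\le\tfrac12N^{-d}.
\]
By Fact \ref{fact}d, if $C$ is large, all singular values of all the $G_l$ lie in $[1/2,2]$ except with probability $\frac12N^{-d}$. From now on we fix matrices $G_l$ that satisfy this bound and every instance of \eqref{eq:event}.

\step{Step 3: Passing to an arbitrary list}

Take any family of $\rho$-close subspaces, any list $U$ on them, and any $c_i\in\set C_i$. The projection of $u_i$ onto $\set E_{\ell_i}$ equals $G_{\ell_i}x$ for some $\|x\|\le2$. Rounding $x$ to a net point $x_i$ gives $\|u_i-G_{\ell_i}x_i\|\le3\rho$. Define $V$, $b_i$ and $F$ from these net points. Then $\|U-V\|_F^2\le9\rho^2m=\eta m/100$.

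The KL divergence between the laws of $U+\sqrt\tau\,\Xi$ and $V+\sqrt\tau\,\Xi$ is $p\|U-V\|_F^2/(2\tau)$. Fact \ref{fact}c and \eqref{eq:event} give
\begin{equation}\label{eq:shift}
\E_\Xi F(U+\sqrt\tau\,\Xi)\le\frac{20\tau(h+1)}{p}\,m+10\|U-V\|_F^2\le\frac{\eta m}5 .
\end{equation}
The last inequality holds for large $C$, because $\tau(h+1)=O(d\Lambda/\eta^2)$.

For any $Z$, let $\bar r_i$ be the point of $\set K_i$ nearest to $r_i$, and put $\Delta=c_i-b_i\in\set C_i$. Then
\begin{align*}
\|z_i-Zb_i\|^2-\|z_i-Zc_i\|^2
&=2\langle\bar r_i,Z\Delta\rangle+2\langle r_i-\bar r_i,Z\Delta\rangle-\|Z\Delta\|^2\\
&\le2s\sum_{j<i}|\Delta_j|\,\|z_j\|+\dist(r_i,\set K_i)^2 .
\end{align*}
Set $Z=U+\sqrt\tau\,\Xi$ and take expectations over $\Xi$. For $c\in\set C_i$ we have $\E\|z_i-Zc\|^2=J_i^\tau(c)+\tau$. We also have $\E\|z_j\|\le\sqrt{2\tau}$ and, for large $C$,
\[
2s\sqrt{2\tau}\le9\tau_0\sqrt{\Lambda/p}\le\frac{36\,\kappa}{\sqrt C}\le\frac\kappa{10}.
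\]
Summing over $i$, and using \eqref{eq:shift} and Lemma \ref{lem:l1}, we find
\[
\sum_i\big(J_i^\tau(b_i)-J_i^\tau(c_i)\big)\le\frac\kappa{10}\sum_i\big(\|c_i\|_1+\|b_i\|_1\big)+\frac{\eta m}5\le\kappa\sum_i\|c_i\|_1+\frac{\eta m}2 .
\]
Each $b_i$ is supported on the predecessors with label $\ell_i$, so $J_i^\tau(\beta_i^\tau)\le J_i^\tau(b_i)$. This proves the claim for $\tau\le\tau_0$.

\step{Final Step: Large ridge parameters}

Let $\tau>\tau_0$ and $q=\tau_0/\tau$. We may assume that $J_i^\tau(c_i)\le1$ for all $i$, since otherwise replacing $c_i$ by zero lowers the right side of \eqref{eq:cp}. Let $\set A$ contain each index independently with probability $q$. Let $c_i'$ equal $c_i/q$ on $\set A$ and zero elsewhere. Let $\beta_i'$ minimize $J_i^{\tau_0}$ among vectors supported on $\{j\in\set A:j<i,\ \ell_j=\ell_i\}$. Step 3, applied to the sublist $\set A$, gives
\[
\sum_{i\in\set A}\Big(J_i^{\tau_0}(\beta_i')-J_i^{\tau_0}(c_i')-\kappa\|c_i'\|_1-\frac\eta2\Big)\le0 .
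\]
The $i$th summand depends only on $\set A\cap[i-1]$, so it is independent of the event $i\in\set A$. Also $\E\|c_i'\|_1=\|c_i\|_1$. Taking expectations and dividing by $q$, we get
\begin{equation}\label{eq:sub}
\sum_{i=1}^m\E J_i^{\tau_0}(\beta_i')\le\sum_{i=1}^m\Big(\E J_i^{\tau_0}(c_i')+\kappa\|c_i\|_1\Big)+\frac{\eta m}2 .
\end{equation}
The coordinates of $c_i'$ are independent and the $u_j$ are unit vectors. Therefore
\[
\E J_i^{\tau_0}(c_i')=\|u_i-Uc_i\|^2+\frac{1-q}q\|c_i\|^2+\tau\|c_i\|^2\le J_i^\tau(c_i)+\frac1{\tau_0}\le J_i^\tau(c_i)+\frac\eta2 .
\]
Each coordinate of $\beta_i'$ is nonzero with probability at most $q$, so Cauchy--Schwarz gives $\|\E\beta_i'\|^2\le q\,\E\|\beta_i'\|^2$. With Jensen's inequality for the residual term, this yields
\[
\E J_i^{\tau_0}(\beta_i')\ge J_i^\tau(\E\beta_i')\ge J_i^\tau(\beta_i^\tau).
\]
Substituting the last two bounds in \eqref{eq:sub} proves \eqref{eq:cp}. \qed

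\subsection{Proof of Lemma \ref{lem:l1}}

By \eqref{eq:chol}, $\delta_i\in[1,5]$, and so $\|b_i\|^2\le\delta_i-1\le2\log_2\delta_i$. Let $\set A$ be a block. Taking determinants in the corresponding block of \eqref{eq:chol} gives $\prod_{i\in\set A}\delta_i=\det(I+\Sigma_{\set A}/\tau)\le(1+4N)^d$. Hence $\sum_{i\in\set A}\|b_i\|^2\le2d\Lambda$. These $b_i$ are supported on $\set A$, so two applications of Cauchy--Schwarz give
\[
\sum_{i\in\set A}\|b_i\|_1\le\sqrt{|\set A|}\sum_{i\in\set A}\|b_i\|\le|\set A|\sqrt{2d\Lambda}.
\]
Summing over the blocks proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:def}}

\emph{Part a.} The eigenvalues of $\Sigma$ are nonnegative and sum to $m$. By concavity of the square root, $m\le\tr S(\Sigma)\le\sqrt2\,m$, with equality on the right for $\Sigma=I$. If $\Sigma$ has rank $r\le m/(1+t)$, concavity applied to the nonzero eigenvalues gives
\[
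\tr S(\Sigma)-m\le r\big(\sqrt{1+m/r}-1\big)=\frac m{\sqrt{1+m/r}+1}\le\frac m{\sqrt{2+t}+1}.
\]
Thus $\df(\Sigma)\ge g(t)m$, where $g(t)=\sqrt2-1-1/(\sqrt{2+t}+1)$. The function $g$ is concave, with $g(0)=0$ and $g(1)>0.048>1/21$. Hence $g(t)\ge t/21$.

\emph{Part b.} Write $S=S(\Sigma)$. For $\set A\in\set P$, let $H$ be the submatrix of $S$ with rows in $\set A$ and columns outside $\set A$. Then $I+\Sigma_{\set A}=(S_{\set A})^2+HH^\top$, and $S_{\set A}\succeq I$. The function $X\mapsto\tr X^{1/2}$ is monotone and concave on positive definite matrices, with gradient $\frac12X^{-1/2}$. Therefore
\[
\tr S_{\set A}\le\tr(I+\Sigma_{\set A})^{1/2}\le\tr S_{\set A}+\tfrac12\tr\big((S_{\set A})^{-1}HH^\top\big)\le\tr S_{\set A}+\tfrac12\|H\|_F^2 .
\]
Summing over $\set A\in\set P$ gives both inequalities. \qed

\subsection{Proof of Lemma \ref{lem:cmp}}

We first compare $R_\tau=(I+\Sigma/\tau)^{-1}$ with $B=B^\tau(\Sigma)$. By \eqref{eq:chol}, $R_\tau=QQ^\top$ with $Q=(I-B)\,\mathrm{diag}(\delta_i^{-1/2})$. As $R_\tau\preceq I$, we have $\|Q\|\le1$. Let $Q_0$ be the block diagonal part of $Q$ with respect to $\set P$. Then $\|Q_0\|\le1$, and $Q_0Q_0^\top$ is block diagonal. Since $\delta_i\ge1$,
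\begin{equation}\label{eq:res}
\off_{\set P}(R_\tau)\le\|QQ^\top-Q_0Q_0^\top\|_F^2\le4\|Q-Q_0\|_F^2\le4\off_{\set P}(B).
\end{equation}

Next we compare $S(\Sigma)$ with the $R_\tau$. Let $\Pi_{\set A}$ be the coordinate projection onto $\set A$. Every matrix $M$ satisfies $\off_{\set P}(M)=\frac12\sum_{\set A\in\set P}\|M\Pi_{\set A}-\Pi_{\set A}M\|_F^2$. Let $v_a$ be an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\lambda_a\in[0,N]$. In this basis, for any function $f$,
\begin{equation}\label{eq:comm}
\off_{\set P}(f(\Sigma))=\sum_{a,b}\omega_{ab}\big(f(\lambda_a)-f(\lambda_b)\big)^2,\qquad
\omega_{ab}=\frac12\sum_{\set A\in\set P}(v_a^\top\Pi_{\set A}v_b)^2 .
\end{equation}
The weights $\omega_{ab}$ are nonnegative and do not depend on $f$. For $0\le y\le x\le N$, choose $\tau\in\set T$ with $1+x\le\tau<2(1+x)$. Then $(\tau+x)(\tau+y)\le4\tau^2$, and so
\[
\big(\sqrt{1+x}-\sqrt{1+y}\big)^2\le\frac{(x-y)^2}{1+x}\le\frac{2(x-y)^2}\tau\le32\,\tau\Big(\frac\tau{\tau+x}-\frac\tau{\tau+y}\Big)^2 .
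\]
The right side only grows when it is summed over all $\tau\in\set T$. Hence \eqref{eq:comm} gives $\off_{\set P}(S(\Sigma))\le32\sum_{\tau\in\set T}\tau\off_{\set P}(R_\tau)$. Combining this with \eqref{eq:res} proves the lemma. \qed

\end{document}
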